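# Byzantine-Resilient Gradient Coding for Arbitrary Aggregation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resilient gradient coding recovers the sum of $p$ partial gradients from $n$ workers, $s$ of them malicious, with only $s+1$ copies of each sample. The known communication-efficient schemes rely on the linearity of the sum. We show that linearity is unnecessary. Let $f$ be any total function over a finite alphabet that fault-free workers can compute deterministically with $D$ bits under every partition of the data. For every data assignment with $s+u<n$ copies per sample, $u\ge1$, the main node can obtain $f$ with error probability $\delta$, at most $\lfloor s/u\rfloor$ local computations, and communication polynomial in $n$, $D$, $\log p$ and $\log(1/\delta)$. We also give a zero-error scheme. It uses $O(D\log p)$ bits for fixed $n$, and its dependence on $n$ is polynomial if $f$ can be computed in one pass with little memory in every order. At replication at most $2s$, these guarantees fail if $D$ is replaced by its randomized analogue or if $f$ is partial. The results are information-theoretic, and running time is not bounded.

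## I. Introduction

In distributed learning, a *main node* hands data samples to *workers* and aggregates the partial gradients that they compute. A single malicious worker can corrupt the aggregate. Coded computing protects polynomial computations against such workers [1]. Gradient coding [2] instead replicates the samples, which permits arbitrary computations on each sample as long as the results are added. Correcting $s$ malicious workers by a gradient code alone takes replication $2s+1$ [3].

Hofmeister et al. [4] reduced the replication to $s+u$, for any $u\ge1$, by letting the main node question the workers and compute $\lfloor s/u\rfloor$ partial gradients itself. Their scheme needs a fractional repetition assignment, in which several workers hold identical data. Jain et al. [5] handled every regular assignment. In that setting, no other worker may be able to reproduce a given worker's message, so whole groups of workers are compared. Linearity allows $s+1$ groups to stand in for all of them. Wüllner et al. [6] attained $\lfloor s/u\rfloor$ local computations for these assignments as well.

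All of these schemes compute a sum. Rajesh et al. [7] allow an arbitrary aggregation function, but they recover every individual result, which takes communication linear in the number of samples. This leaves the scope of the approach undetermined: which computations can be protected at replication $s+1$ with little communication?

In this work, we show that this is possible for every total function that has a short deterministic protocol without faults under every partition of the data.

- With error probability $\delta$, every such function can be computed on every regular assignment with polynomial overhead and $\lfloor s/u\rfloor$ local computations (Theorem 1). For coordinate-wise aggregation, the overhead per coordinate vanishes as the dimension grows (Corollary 1).
- With zero error, the overhead is a factor $O(\log p)$ for fixed $n$. It is also polynomial in $n$ for functions with short summaries (Theorem 2). At replication $s+1$ and for fixed $n$ and alphabet, this determines the cost of the worst assignment up to a logarithmic factor (Theorem 3).
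- At replication at most $2s$, neither totality nor the determinism of the fault-free protocols can be dropped (Theorem 4).

Theorem 1 uses the sum-check protocol [8] in the layered form of [9], [10]. Boneh et al. [11] observed that such proofs need only linear queries to the input, and used this to verify statements on distributed data. Naor and Nissim [12] compile efficient protocols against malicious parties under cryptographic assumptions. These methods need the checked computation to have a small circuit, whereas the messages of a general protocol can be arbitrary functions. Our main observation is that every transcript can be replaced by a weaker statement that still determines the output and always has a short proof. The argument uses Nisan's construction of branching programs from ranks [13].

Theorem 2 uses bisection, as in [4], [5], [14]. It also uses Valiant's majority formula [15], in the manner of [16], [17].

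## II. Problem Setting

*Notation.* We write $[a]=\{1,\dots,a\}$, and $y_{\mathcal I}$ is the restriction of a tuple $y$ to the positions in $\mathcal I$. Logarithms are binary. The longer proofs are in the appendix.

There are $p\ge2$ samples, and we set $\ell=\lceil\log p\rceil$. Sample $i$ yields a partial gradient $\mathbf g_i$ in a finite alphabet $\mathcal X$, whose elements take $b=\lceil\log|\mathcal X|\rceil$ bits. Let $\mathbf G=(\mathbf g_1,\dots,\mathbf g_p)$. The main node wants $f(\mathbf G)$ for a known, non-constant *aggregation function*
$$f:\mathcal X^p\to\mathbb F_2^m .$$
The function is *total*, that is, every $\mathbf G\in\mathcal X^p$ may occur.

The data assignment is *regular*: each sample is held by exactly $\rho=s+u$ of the $n$ workers, where $s,u\ge1$ and $\rho<n$. It is otherwise arbitrary. A *group* is any set of
$$k=n-\rho+1\ge2$$
workers. Only $k-1$ workers miss a given sample, so each group jointly holds all samples. Since $n-s\ge k$, some group is entirely honest.

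**Definition 1 (Scheme).** The main node and the workers write bits on a public transcript, which determines who writes next. An honest worker's bits are functions of the transcript and its own partial gradients. The main node may toss coins and compute partial gradients locally. Up to $s$ malicious workers write arbitrary bits. They know $\mathbf G$ and are computationally unbounded, but they cannot predict future coins.

A scheme has *error* $\delta$ if the main node outputs $f(\mathbf G)$ with probability at least $1-\delta$ for every $\mathbf G$ and every adversary. It is *deterministic* if it uses no coins and never errs.

**Definition 2 (Figures of merit).** Besides the replication $\rho$, we count the worst-case number $c$ of local computations and the worst-case transcript length $\kappa$ in bits.

Unlike in [5], $\kappa$ includes the initial responses and the main node's own messages. In a star network, the main node forwards the transcript, so each link carries at most $\kappa$ bits.

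We compare $\kappa$ with three quantities that depend on neither the assignment nor the adversary. For $\mathcal I\subseteq[p]$, the *cut matrix* has a row for each $y_{\mathcal I}$ and a column for each pair $(y_{[p]\setminus\mathcal I},t)$ with $t\in[m]$. Its entry is the $t$-th bit of $f(y)$.

**Definition 3 (Fault-free measures).**

- The **fault-free cost** $D$ is the least number with the following property. For every partition of $[p]$ into $k$ possibly empty blocks, $k$ honest parties holding one block each have a deterministic protocol of depth at most $D$ whose transcript determines $f$.
- The **rank** $w$ is the largest rank of a cut matrix over $\mathbb F_2$.
- The **summary length** $L$ is the least integer such that every cut matrix has at most $2^L$ distinct rows. The *summary* of $y_{\mathcal I}$ is the $L$-bit index of its row among the distinct rows.

We recall some standard facts [18]. Given a transcript of a fault-free protocol, let $\mathcal R_j$ be the set of inputs with which party $j$ would have written its bits. The inputs that produce this transcript form the *box* $\mathcal R_1\times\dots\times\mathcal R_k$, and $f$ is constant on this box. Moreover,
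$$\log w\le D\le kL. \tag{1}$$
For the first inequality, each transcript for the partition $(\mathcal I,[p]\setminus\mathcal I)$ contributes a summand of rank at most one to the cut matrix. For the second, replacing a block's input by one with the same summary does not change $f$. Hence, the summaries of the blocks of any partition determine $f$, cf. [19].

## III. Scheme Construction for Arbitrary Functions

The main node maintains a set of *active* workers, initially all of them, and eliminates a worker only when it is certainly malicious. The scheme proceeds in rounds of three steps.

1. One active group runs a fault-free protocol.
2. The transcript is converted into one claim per member, stating that a product of matrices is zero.
3. Each claim is reduced to a claim about a sum, which all active workers check together.

A round ends as soon as a worker is eliminated. If all checks pass, the main node outputs the result of Step 1.

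As an example, take the assignment in [5, Fig. 1], where workers $W_1,W_2,W_3$ hold the samples $\{1,2\},\{2,3\},\{1,3\}$. Let $\mathcal X=\{0,1\}^d$, let $\mathbf g_3$ specify a coordinate $t$, and let $f=g_{1,t}\,g_{2,t}$. A protocol for $W_1$ and $W_2$ might stop with output $0$ when $W_1$ announces that $(\mathbf g_1,\mathbf g_2)$ lies in some unstructured set of pairs with disjoint supports. Checking membership in that set may be very expensive. However, the output is correct whenever the supports are disjoint, which means that $\operatorname{diag}(\mathbf g_1)\operatorname{diag}(\mathbf g_2)=\mathbf 0$. We show that a relaxation of this form always exists.

**Theorem 1.** *For every total $f$, every regular assignment with $\rho=s+u<n$, and every $0<\delta\le1/2$, there is a scheme with error $\delta$, $c\le\lfloor s/u\rfloor$, and $\kappa\le(s+1)(D+V)$, where*
$$V=O\!\Big(n\,\big(n+\log p\,\log(pw)\big)\,\log\frac{n\log(pw)}{\delta}\Big).$$
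*All coins are public. If no worker deviates, at most $D+V$ bits are written.*

By (1), the cost is polynomial in $n$, $D$, $\log p$ and $\log(1/\delta)$. For high-dimensional gradients, $\log w$ can be much smaller than $D$.

**Corollary 1.** *Let $\mathcal X=\mathcal X_0^d$, and let $f$ apply a total function of fault-free cost $D_0$ to each of the $d$ coordinates. In the setting of Theorem 1, error $\delta$ and $c\le\lfloor s/u\rfloor$ are achievable with*
$$\kappa\le dD_0+\sqrt d\cdot\operatorname{poly}\big(n,D_0,\log(pd/\delta)\big).$$

### A. Disputes and Sums

The two lemmas in this subsection restate ideas from [4]–[6] in the form that we need. A *dispute* consists of a sample $i$, a public set $\mathcal Y\subseteq\mathcal X$, and two active holders $j\ne j'$ of sample $i$ such that $\mathbf g_i\in\mathcal Y$ if $j$ is honest, and $\mathbf g_i\notin\mathcal Y$ if $j'$ is honest.

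**Lemma 1.** *Given a dispute, the main node can eliminate at least one malicious worker using at most $\rho$ bits and at most one local computation. If it computes locally, it eliminates at least $u$ malicious workers.*

*Proof.* Ask the other active holders whether $\mathbf g_i\in\mathcal Y$, and count $j$ as "yes" and $j'$ as "no". At least $u$ holders are honest, so an answer with fewer than $u$ supporters is wrong. If both answers have at least $u$ supporters, compute $\mathbf g_i$. Announce the correct answer and eliminate the supporters of the other one. ∎

Our schemes compute locally only within Lemma 1. Therefore, they satisfy $c\le\lfloor s/u\rfloor$.

Let $\mathbb F$ be a field of characteristic two with $q\ge n$ elements. We call its elements *symbols*.

**Lemma 2.** *Let $\phi_1,\dots,\phi_p:\mathcal X\to\mathbb F$ be public maps. The main node can either obtain $\sum_i\phi_i(\mathbf g_i)$ using at most $n$ symbols, or eliminate a malicious worker using at most $n(\ell+1)$ symbols and $\rho$ further bits.*

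*Proof.* Fix distinct $\omega_1,\dots,\omega_n\in\mathbb F$. Let $P_i$ be the monic polynomial of degree $k-1$ that vanishes at $\omega_j$ for all workers $j$ not holding sample $i$. For any $\mathcal I\subseteq[p]$, worker $j$ can compute
$$z_j(\mathcal I)=\sum_{i\in\mathcal I}\phi_i(\mathbf g_i)P_i(\omega_j).$$
Call a vector of responses from the active workers *valid* if it agrees with a polynomial of degree less than $k$. At least $k$ responses are honest. Thus, a valid vector determines the true polynomial, whose coefficient of degree $k-1$ is the sum over $\mathcal I$.

Request the responses for $[p]$. If they are invalid, request those for the first half of the samples and infer those for the second half by subtraction. By linearity, one of the halves is invalid. After at most $\ell$ such steps, we reach an invalid vector for a single sample $i$.

If a worker not holding $i$ has a non-zero entry, it is malicious. Otherwise, two holders $j,j'$ have different ratios $z_j/P_i(\omega_j)$ and $z_{j'}/P_i(\omega_{j'})$. This is a dispute with $\mathcal Y=\phi_i^{-1}(z_j/P_i(\omega_j))$. ∎

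### B. From Transcripts to Matrix Products

Let $e=\lceil\log(w+1)\rceil$. Matrix products are taken in increasing order of the index.

**Lemma 3.** *Let $(\mathcal B_j)_j$ be a partition of $[p]$ into non-empty blocks. Suppose that $f=v$ on a non-empty box $\prod_j\mathcal R_j$, where $\mathcal R_j\subseteq\mathcal X^{\mathcal B_j}$. Then there are matrices $\mathbf M_i(a)\in\mathbb F_2^{2^e\times2^e}$, for $i\in[p]$ and $a\in\mathcal X$, such that for every $y\in\mathcal X^p$:*

1. *if $y_{\mathcal B_j}\in\mathcal R_j$, then $\prod_{i\in\mathcal B_j}\mathbf M_i(y_i)=\mathbf 0$;*
2. *if $\prod_{i\in\mathcal B_j}\mathbf M_i(y_i)=\mathbf 0$ for all $j$, then $f(y)=v$.*

*Proof.* Let $h=f-v$. Enlarge the box to an inclusion-maximal box $\prod_j\mathcal R_j^*$ on which $h$ vanishes. It suffices to construct, for each $j$, matrices whose product is zero exactly on $\mathcal R_j^*$.

Fix $j$ and let $\mathcal C=\prod_{j'\ne j}\mathcal R^*_{j'}$. Maximality gives
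$$\mathcal R_j^*=\{x\in\mathcal X^{\mathcal B_j}: h(x,z)=0\text{ for all }z\in\mathcal C\}. \tag{2}$$
Write $\mathcal B_j=\{i_1<\dots<i_T\}$. For $0\le t\le T$, let $U_t$ be the $\mathbb F_2$-span of all functions obtained from $h$ by fixing the variables $i_1,\dots,i_t$. Each such function is a row of the cut matrix of $\{i_1,\dots,i_t\}$ minus the constant function $v$. Hence, $\dim U_t\le w+1\le2^e$.

Substituting $a$ for variable $i_t$ is a linear map $U_{t-1}\to U_t$. For $t=T$, compose this map with the restriction of functions to $\mathcal C$. The restrictions of the functions in $U_T$ again form a space of dimension at most $2^e$. Choose bases of all these spaces. Let $\mathbf M_{i_t}(a)$ be the matrix of the $t$-th map, acting on row vectors and padded with zeros.

The product $\prod_{i\in\mathcal B_j}\mathbf M_i(y_i)$ represents a linear map on $U_0=\operatorname{span}(h)$ that sends $h$ to the restriction of $h(y_{\mathcal B_j},\cdot)$ to $\mathcal C$. By (2), it is zero if and only if $y_{\mathcal B_j}\in\mathcal R_j^*$. ∎

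The cuts in this proof split the block of a single worker. The protocols for these cuts are never run. Their existence bounds the size of the matrices through (1).

### C. From Matrix Products to Sums

The matrices $\mathbf M_i(a)$ depend only on $f$, the partition and the transcript, so all parties can choose them by a common rule. The next lemma applies the method of [9], [10] to their product. Let $\nu=\ell+3e$.

**Lemma 4.** *Suppose that a worker holds a block $\mathcal B$ and claims that $\prod_{i\in\mathcal B}\mathbf M_i(\mathbf g_i)=\mathbf 0$. There is a public-coin protocol of at most $9\nu\ell$ symbols that either rejects or ends with a claim $\sum_i\phi_i(\mathbf g_i)=\gamma$, where the maps $\phi_i:\mathcal X\to\mathbb F$ and the symbol $\gamma$ are public.*

- *If the product is zero and the worker is honest, the protocol always ends with a true claim.*
- *If the product is non-zero, it ends with a true claim with probability at most $5\nu\ell/q$.*

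The final claim is an instance of ordinary gradient coding, and Lemma 2 checks it without any other worker having to hold all of $\mathcal B$. Lemma 4, Theorem 1 and Corollary 1 are proved in Appendices A and B.

## IV. A Deterministic Scheme

We now require zero error, as in [4]–[6]. Following [5], the main node looks for two groups that contradict each other and then narrows their conflict down to one sample. Without linearity, both steps need different arguments.

**Theorem 2.** *For every total $f$ and every regular assignment with $\rho=s+u<n$, there is a deterministic scheme with $c\le\lfloor s/u\rfloor$ and*
$$\kappa\le\min\Big\{\binom nk D,\ O(n^{5.3}L)\Big\}+s\big((\ell+2)D+\rho\big).$$
*In particular, $\kappa=O\big((n^{5.3}+sn\log p)L\big)$.*

If $f$ has a deterministic one-pass algorithm with $L'$ bits of memory for every order of the samples, then $L\le L'$. For instance, this holds for the product in any commutative monoid with at most $2^{L'}$ elements.

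### A. Workers' Responses and Commitments

A *table* $y^j$ for worker $j$ assigns a value to each sample that $j$ holds. It is *consistent* if an honest worker with these values would have written all of $j$'s bits so far. The true table of an honest worker is always consistent. A worker with no consistent table is therefore eliminated.

A *selection* $\sigma$ maps each sample $i$ to one of its holders. The block of worker $j$ is $\sigma^{-1}(j)$. Given tables, define $y^\sigma\in\mathcal X^p$ by $y^\sigma_i=y_i^{\sigma(i)}$. We say that $\sigma$ is *committed* to $v$ if $f(y^\sigma)=v$ for all consistent tables of the workers it uses.

Running the fault-free protocol for the blocks of $\sigma$ commits it, because all consistent tables produce the same transcript. Commitments persist, since the sets of consistent tables only shrink.

**Lemma 5.** *There are selections $\sigma_{\mathcal G}:[p]\to\mathcal G$, one for each group $\mathcal G$, that can all be committed using $\min\{\binom nkD,\,O(n^{5.3}L)\}$ bits in total.*

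*Proof.* For the first bound, run one protocol per group.

For the second, we use that the majority of $2n+1$ variables has a formula of binary AND and OR gates with $O(n^{5.3})$ leaves [15]. Fixing $n+1$ of the variables and simplifying gives such a formula for the function "at least $\rho$ of $n$". Its leaves are labeled by workers. We evaluate it on sets of workers.

Route the samples from the root to the leaves. An AND gate passes each sample to both children. An OR gate passes each sample to the first child that is true on that sample's set of holders. Every node reached by a sample is then true on its set of holders. In particular, the worker labeling a leaf holds all samples that reach this leaf. It writes their summary, which takes $O(n^{5.3}L)$ bits over all leaves.

Fix a group $\mathcal G$. We claim that, at every node that is false on $[n]\setminus\mathcal G$, the set of samples is a disjoint union of leaf sets labeled by members of $\mathcal G$. This follows by induction:

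- A false leaf has its label in $\mathcal G$.
- A false OR gate has two false children, which partition its samples.
- A false AND gate has a false child with the same samples.

The root is false because $|[n]\setminus\mathcal G|=\rho-1$. We obtain a partition of $[p]$ into leaf sets, and we let $\sigma_{\mathcal G}$ give each of them to its label. Their summaries determine $f$, so $\sigma_{\mathcal G}$ is committed. ∎

### B. Elimination Tournament

**Lemma 6.** *Let $\sigma$ and $\sigma'$ use only active workers and be committed to different values. Suppose that at most $k$ workers have different blocks under $\sigma$ and $\sigma'$. Then the main node can eliminate a malicious worker using at most $\ell D+\rho$ bits.*

*Proof.* If some active worker has no consistent table at any point, we are done. Assume that this does not happen.

Let $\mathcal K$ be the set of workers whose blocks differ. It is non-empty because the committed values differ. For each other active worker, publicly fix one consistent table. Let $\sigma_t$ agree with $\sigma'$ on $[t]$ and with $\sigma$ elsewhere.

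Workers outside $\mathcal K$ have the same block in every $\sigma_t$. One member of $\mathcal K$ can treat their publicly fixed values as part of its own input. Thus, the workers in $\mathcal K$ can evaluate $f(y^{\sigma_t})$ with $D$ bits.

The values for $t=0$ and $t=p$ differ. A binary search with at most $\ell$ evaluations finds an index $i$ for which $\sigma_{i-1}$ and $\sigma_i$ give different values. For all consistent tables of the workers in $\mathcal K$, together with the fixed tables, we then have
$$f(y^{\sigma_{i-1}})\ne f(y^{\sigma_i}).$$
The two arguments can differ only at position $i$. Consequently, $j=\sigma(i)$ and $j'=\sigma'(i)$ are distinct members of $\mathcal K$, and $y_i^j\ne y_i^{j'}$ for all their consistent tables.

Let $\mathcal Y$ be the set of values that the consistent tables of $j$ assign to sample $i$. This gives a dispute, and Lemma 1 applies. ∎

*Proof of Theorem 2.* Start with Lemma 5. If all active groups are committed to the same value, output it. This value is correct because one active group is honest.

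Otherwise, there are active groups $\mathcal G,\mathcal G'$ with different values that share $k-1$ workers, since any two active groups are connected by exchanges of single active workers. Pick $j_0\in\mathcal G\cap\mathcal G'$. Obtain $\tau$ from $\sigma_{\mathcal G}$, and $\tau'$ from $\sigma_{\mathcal G'}$, by giving $j_0$ every sample that it holds. Commit both selections using $2D$ bits.

Unless a worker has become inconsistent, one of the pairs
$$(\sigma_{\mathcal G},\tau),\qquad(\tau,\tau'),\qquad(\tau',\sigma_{\mathcal G'})$$
has different values. The first and last pairs each involve one group. The middle pair involves at most $k+1$ workers, of which $j_0$ keeps its block. Lemma 6 therefore eliminates a worker, and we repeat with the remaining active groups. There are at most $s$ such tournaments, each of at most $(\ell+2)D+\rho$ bits. ∎

## V. Analysis and Discussion

### A. Necessity of the Fault-Free Cost

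**Theorem 3.** *Let $\rho=s+1<n$. For every total $f$, there is a regular assignment on which every deterministic scheme satisfies $\kappa+cb\ge D$.*

*Proof.* Here $k=n-s$. Take a partition that requires $D$ bits. Give its blocks to the first $k$ workers, and give all samples to the other $s$ workers. Let the latter be malicious and write only zeros. The first $k$ workers can simulate the entire scheme if each local computation is replaced by its owner writing the $b$-bit result. This is a fault-free protocol of at most $\kappa+cb$ bits. ∎

Consider replication $s+1$, at most $s$ local computations, and fixed $n$ and $\mathcal X$. By Theorems 2 and 3, the optimal deterministic cost on the worst assignment lies between $D-O(1)$ and $O(D\log p)$. In particular, it is polylogarithmic in $p$ if and only if $D$ is.

### B. Necessity of the Assumptions

Since Theorem 1 uses coins, one might expect it to extend to randomized fault-free protocols. One might also expect it to hold when the input is promised to lie in a known set. Both extensions are false.

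**Theorem 4.** *Let $\rho\le2s$ and $\mathcal X=\mathbb F_{2^b}$ with $b=\ell$. Consider a regular assignment in which $t$ samples have the same holders. There are a function $f:\mathcal X^p\to\{0,1\}$ and a set $\mathcal P\subseteq\mathcal X^p$ with the following properties.*

1. *For every partition into $k$ blocks and every $0<\delta\le1/2$, there is a randomized fault-free protocol for $f$ with error $\delta$ and $O(k\log(p/\delta))$ bits.*
2. *For every such partition, there is a deterministic one-bit fault-free protocol that is correct on $\mathcal P$.*
3. *Every scheme with error $1/3$ on the inputs in $\mathcal P$ satisfies $\kappa+2bc\ge(bt/k-5)/4$, even if the main node keeps its coins private.*

The proof is in Appendix C. Every regular assignment allows $t\ge p/\binom n\rho$, and fractional repetition allows $t=p\rho/n$. For fixed $n$, the gap is therefore exponential.

### C. Figures of Merit

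Our schemes need the same replication and number of local computations as the best known schemes for the sum [4], [6]. Deterministic schemes cannot use fewer local computations in general, since the sum already requires $\lfloor s/u\rfloor$ under fractional repetition with sufficiently many samples [4]. When $D$ and $n$ are polylogarithmic in $p$, Theorem 1 with constant error needs only polylogarithmic communication. Recovering all results, as in [7], needs communication linear in $p$.

We have counted bits and gradient evaluations only. For a general $f$, finding the matrices of Lemma 3 or deciding whether a consistent table exists may be computationally infeasible. Some familiar aggregates, such as medians, reduce directly to a few counting queries and hence to sums. Our theorems do not require any such reduction.

The main remaining question concerns zero error with many workers. Theorem 2 is polynomial in $n$ in terms of $L$, but its bound in terms of $D$ contains the factor $\binom nk$. We do not know whether a deterministic scheme with cost polynomial in $n$, $D$ and $\log p$ always exists.

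## Appendix

### A. Proof of Lemma 4

We use the sum-check protocol [8] in the following form. Consider a claim about the sum over $\{0,1\}^\mu$ of a polynomial over $\mathbb F$ of degree at most three in each variable. The protocol uses public coins and exchanges $5\mu$ symbols. It either rejects or produces a claim about the value of the polynomial at one point. An honest worker who knows the polynomial always turns a true claim into a true claim. A false claim becomes a true claim with probability at most $3\mu/q$.

Consider a list of $2^\ell$ matrices whose $i$-th entry is $\mathbf M_i(\mathbf g_i)$ for $i\in\mathcal B$ and the identity otherwise. Index it by $\{0,1\}^\ell$ in lexicographic order. For $\alpha\in\{0,1\}^t$, let $\mathbf Q_\alpha$ be the product of the entries whose index starts with $\alpha$. Index rows and columns by $\{0,1\}^e$.

Let $F_t$ be the multilinear polynomial in $t+2e$ variables with $F_t(\alpha,\beta,\beta')=(\mathbf Q_\alpha)_{\beta,\beta'}$ on binary arguments. For $t<\ell$, the identity $\mathbf Q_\alpha=\mathbf Q_{\alpha0}\mathbf Q_{\alpha1}$ gives
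$$F_t(\xi)=\sum_{\alpha,\beta,\beta',\beta''}\operatorname{eq}\big(\xi;(\alpha,\beta,\beta')\big)\,F_{t+1}(\alpha,0,\beta,\beta'')\,F_{t+1}(\alpha,1,\beta'',\beta'), \tag{3}$$
where the sum is over binary strings and $\operatorname{eq}(\xi;x)=\prod_r\big(\xi_rx_r+(1-\xi_r)(1-x_r)\big)$. Indeed, both sides are multilinear in $\xi$ and agree on binary points.

The main node draws $\xi\in\mathbb F^{2e}$ uniformly and starts with the claim $F_0(\xi)=0$. If the product is non-zero, this claim is true with probability at most $2e/q$. For $t=0,\dots,\ell-1$, a claim about $F_t$ is reduced to one about $F_{t+1}$ as follows.

1. Run sum-check on (3). The summand has $t+3e\le\nu$ variables and degree at most three in each. The resulting claim concerns a known multiple of $F_{t+1}(\xi')F_{t+1}(\xi'')$ for two known points $\xi',\xi''$.
2. The worker sends a polynomial $\psi(\theta)$ of degree at most $\nu$, claimed to be $F_{t+1}((1-\theta)\xi'+\theta\xi'')$. The main node rejects unless $\psi(0)$ and $\psi(1)$ satisfy the claim from Step 1.
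3. The main node draws $\theta\in\mathbb F$ uniformly. The new claim is $F_{t+1}((1-\theta)\xi'+\theta\xi'')=\psi(\theta)$.

An honest worker keeps a true claim true, since $F_{t+1}$ has degree at most $t+1+2e\le\nu$. If the claim from Step 1 is false and Step 2 does not reject, then $\psi$ differs from the true polynomial. The new claim is then true with probability at most $\nu/q$.

The total error probability is at most $(2e+4\nu\ell)/q\le5\nu\ell/q$. The number of symbols is at most $2e+\ell(6\nu+2)\le9\nu\ell$.

The last claim concerns $F_\ell$ at a public point. This value is a public linear combination of the entries of the listed matrices, each of which depends on at most one $\mathbf g_i$. The claim therefore has the required form. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $q$ be the least power of two with $q\ge5n\nu\ell/\delta$. In each round, choose an active group and give each sample to a member that holds it. The group runs the fault-free protocol for this partition.

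If one side $\mathcal R_j$ of the resulting box is empty, worker $j$ is eliminated. Otherwise, $f$ takes a constant value $v$ on the box, and we apply Lemma 3 to the non-empty blocks. For each of their owners in turn, run Lemma 4 and check the resulting claim by Lemma 2. The owner is eliminated if Lemma 4 rejects or if the sum contradicts its claim. Any elimination, including one within Lemma 2, ends the round. If none occurs, output $v$.

An honest worker's input lies in its set $\mathcal R_j$, regardless of what the others write. By Lemma 3, its product is zero, so it passes all checks. Hence, only malicious workers are eliminated. There are at most $s+1$ rounds, and only one if nobody deviates. Lemma 1 gives $c\le\lfloor s/u\rfloor$.

Suppose that $v\ne f(\mathbf G)$ in some round. By Lemma 3, some block has a non-zero product on the true input. This block and its matrices are determined before the coins of the round are drawn. Lemma 2 never returns a wrong sum, so the owner passes with probability at most $5\nu\ell/q$. Over all rounds, the error probability is at most $5(s+1)\nu\ell/q\le\delta$.

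One round costs at most
$$D+\big(k(9\nu\ell+n)+n\ell\big)\log q+\rho$$
bits. Since $\nu=O(\log(pw))$, this is $D+V$ with $V$ as stated. ∎

*Proof of Corollary 1.* Split the coordinates into $J=\lceil\sqrt d\rceil$ batches of size at most $\lceil d/J\rceil$. The function for one batch has fault-free cost at most $\lceil d/J\rceil D_0$. Its cut matrices are concatenations of at most $d$ matrices of rank at most $2^{D_0}$, so $\log w\le D_0+\log d$.

Apply Theorem 1 to the batches in turn with error $\delta/J$, and keep all eliminations. Each round finishes a batch or eliminates a worker. Therefore,
$$\kappa\le(J+s)\big(\lceil d/J\rceil D_0+V\big),$$
where $V=\operatorname{poly}(n,D_0,\log(pd/\delta))$. This gives the stated bound. ∎

### C. Proof of Theorem 4

Let the $t$ samples be $1,\dots,t$. Let $\mathcal T\subseteq\mathcal X^t$ be a Reed–Solomon code of dimension $K=\lceil t/k\rceil$, which exists because $|\mathcal X|\ge p$. Set $\mathcal P=\{y:y_{[t]}\in\mathcal T\}$. For $\mathcal S\subseteq\mathcal T$, let $f_{\mathcal S}(y)=1$ if $y_{[t]}\in\mathcal S$, and $f_{\mathcal S}(y)=0$ otherwise.

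*Fault-free protocols.* Under any partition, some party holds at least $K$ of the first $t$ values. It interpolates a codeword $z$ from $K$ of them and announces whether $z\in\mathcal S$. On $\mathcal P$, this bit is the answer.

For general inputs, the answer is $0$ if $z\notin\mathcal S$. Otherwise, the party compares $z$ with each block on the positions in $[t]$. The standard one-sided randomized equality test [18] takes $O(\log(p/\delta))$ bits per block. Thus, every $f_{\mathcal S}$ has properties 1 and 2.

*Lower bound.* Suppose that every $f_{\mathcal S}$ has a scheme with error $1/3$ on $\mathcal P$ and $\kappa+2bc\le\Lambda$, for an integer $\Lambda$. We derive from each scheme a short description of $\mathcal S$.

Fix all partial gradients outside $[t]$ to zero. Let the workers that do not hold the first $t$ samples be honest. Their inputs are fixed, so we regard them as part of the main node. Split the $\rho$ holders into teams 0 and 1, each of size at most $s$. A *strategy* for a team maps transcript prefixes to next bits.

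A *history* consists of the transcript and the list of local computations, each given by its index and result. It is a pair of bit strings of total length at most $\Lambda$. There are at most $H=2^{2\Lambda+1}$ such pairs.

The *weight* of a history is the probability that the main node produces exactly this history and outputs $1$, when the teams' bits and the local results are supplied from the history. Our description records:

- every weight, rounded down to a multiple of $1/(4H)$;
- for each transcript prefix of length at most $\Lambda$, whether the next writer is team 0, team 1, the main node, or nobody.

There are at most $(16H+4)^H$ descriptions.

Given an input in $\mathcal P$ with the fixed zero entries and a strategy for each team, define the *score* as the sum of the rounded weights of the histories that agree with the input and both strategies. The description determines all scores. If one team is honest, at most $s$ workers are malicious. In that case, the score is at most the probability of output $1$, and it falls short of this probability by less than $1/4$.

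If $f_{\mathcal S}=1$ on the input, the honest strategy of team 1 achieves a score above $2/3-1/4=5/12$ against every strategy of team 0. If $f_{\mathcal S}=0$, the honest strategy of team 0 keeps the score at most $1/3$ against every strategy of team 1. These cases exclude each other, so the description determines $\mathcal S$.

There are $2^{|\mathcal T|}$ choices of $\mathcal S$, and $|\mathcal T|=2^{bK}$. It follows that
$$2^{bK}\le H\log(16H+4)\le5H^2\le2^{4\Lambda+5}.$$
Hence, $\Lambda\ge(bt/k-5)/4$. A set $\mathcal S$ that maximizes the least achievable value of $\kappa+2bc$ therefore has property 3. ∎
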